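# Polyhedrally Constrained Linear-Quadratic Control: Spline Approximation of Arbitrarily High Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study constant-coefficient linear systems with a convex quadratic or linear cost and finitely many linear inequality constraints on state and control. The class contains the sign-constrained linear-quadratic problem of Wang, Zhang and Yao, with an arbitrary drift added, and continuous linear programs with constant coefficients. Its optimal controls can switch infinitely often. Assuming only that the problem is strongly feasible and has a bounded optimal control, we prove that for every $\epsilon>0$ there are feasible $\delta$-optimal controls made of $O(\delta^{-\epsilon})$ polynomial pieces, of a degree independent of $\delta$. Free-knot splines therefore converge faster than any prescribed power of the number of pieces. The conclusion fails for second-order cone constraints. The theorem concerns the existence of such controls; we give no comparably fast method for finding their knots.

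**Keywords:** continuous optimization, linear-quadratic control, state constraints, chattering, nonlinear approximation.

**MSC subject classification:** 49N10, 49M25, 41A25, 90C25.

## 1 Introduction

We consider the following constrained linear-quadratic problem:

$$
\begin{array}{lll}
(CLQ) & \min & J(u)=\displaystyle\int_0^T \Big[\tfrac12|Lx(t)+Mu(t)|^2+c'x(t)+d'u(t)\Big]dt\\[2mm]
& \text{s.t.} & \dot x(t)=Ax(t)+Bu(t)+b,\quad x(0)=\alpha,\\
&& y(t):=Cx(t)+Du(t)+e\in\Re^q_+,\quad t\in[0,T].
\end{array}\tag{1}
$$

The control $u$ is bounded and measurable, all data are constant, and constraints are understood almost everywhere. The optimal value is denoted $v(CLQ)$. We make two assumptions.

- **(A1)** The problem is *strongly feasible*: some control $u^\circ$ and some $\eta>0$ give $y_j(t)\ge\eta$ for all $j$ and almost all $t$.
- **(A2)** An optimal control $u^*$ exists.

The matrices are arbitrary. State constraints may have any order, active constraints may be linearly dependent, and $L$ and $M$ may be singular or zero.

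Wang, Zhang and Yao [20] treat the case $A=0$, with sign constraints on state and control, as an application of separated continuous conic programming (SCCP). Their discretization solves an SCCP to accuracy $\delta$ with $O(1/\delta)$ segments. Their reformulation relies on the state being absent from the right side of the state equation.

Their work raises a basic question: how many pieces does a $\delta$-optimal control really need? High-order approximation normally starts from the assumption that the solution has finitely many smooth arcs. With a drift, that assumption fails even in small examples [11, 17]. Nor would it suffice to know that the switching times are countable, since this says nothing about how fast the switches die out.

Our main result is Theorem 4.3. Under (A1) and (A2), for every $k$ there is a degree $r$ such that suitable feasible controls with $m$ polynomial pieces of degree at most $r$ satisfy

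$$
J(u)-v(CLQ)=O(m^{-k}).
$$

When $M$ has full column rank, the optimal control itself is approximated in $L^2$ at every algebraic rate (Corollary 5.1). Polyhedrality cannot be dropped: with second-order cone constraints, some problems need at least a fixed power of $1/\delta$ coefficients (Proposition 5.2).

The proof assigns to each time interval an *amplitude*, which measures the extent to which a slack and its multiplier are both present there. Where the amplitude is tiny, the control is nearly smooth. We show that few intervals have a large amplitude. Otherwise, successive magnification would produce a complementarity system that switches on a set of positive dimension, and a splicing argument rules this out.

Two subsections on the literature and on preliminaries complete this introduction. In §2 we penalize the problem and obtain estimates that survive magnification. The counting theorem is proved in §3 and the approximation theorem in §4. Applications and the conic counterexample are in §5, and §6 discusses what remains open.

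### 1.1 Related Literature

Continuous linear programming goes back to Bellman [3]. For its separated case, Anderson, Nash and Perold [1], Pullan [15] and Weiss [21] obtained optimal solutions with finitely many pieces, under boundedness or nondegeneracy conditions. For the non-separated case, Bampou and Kuhn [2] proved convergence of polynomial and piecewise polynomial decision rules under Slater-type conditions.

Fuller [11] found a problem with quadratic cost and bounded control whose solution switches infinitely often. Robbins [17] found infinitely many contacts with a third-order state constraint. Hildebrand, Lokutsievskiy and Zelikin [14] showed that switching can be chaotic in a linear-quadratic problem with controls in a triangle. Boarotto and Sigalotti [5] proved that the singular times of time-optimal trajectories are countable for generic single-input systems.

Error estimates for state-constrained problems, such as those of Hager [13] and Dontchev and Hager [10], are of fixed low order and assume coercivity and independence of the active constraints. The analysis of shooting by Bonnans and Hermant [6] assumes finitely many junctions. Trélat and Mortari [19] place knots at junctions of finite order.

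The closest work to ours is that of Caponigro, Ghezzi, Piccoli and Trélat [7], who approximate chattering controls in nonlinear problems by controls of bounded variation. Their rate assumes controllability properties and a known decay of a sequence of switching times, and they ask what decay is typical. Our class of problems is narrower, but we assume nothing about the switches. We know of no earlier result of arbitrarily high order for (1) without such an assumption. For free-knot approximation in general, see DeVore [9].

Four tools are borrowed:

- the determinantal formula for weighted projections, as used by Ben-Tal and Teboulle [4];
- the bilinear Fourier estimates of compensated compactness [8];
- the state maps of Rapisarda and Willems [16];
- Furstenberg's method of passing to a magnified limit with uniform branching [12].

### 1.2 Preliminaries

We collect the standard facts used below. For the first three, see Stein [18].

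1. If $|m^{(l)}(\omega)|\le K_l(1+|\omega|)^{-l}$ for all $l$, the Fourier multiplier $m$ has a kernel that is smooth away from the origin. On $|t|\ge1/4$, the derivatives of the kernel are bounded in terms of the $K_l$.

2. The Hardy–Littlewood maximal function $F^*$ satisfies $|\{F^*>a\}|\le K\|F\|_1/a$, with an absolute constant $K$.

3. Let $m(\omega,\omega')$ be supported where $|\omega|$ is comparable to $\mu$ and $|\omega'|$ to $\mu'$. Suppose $|\partial_\omega^k\partial_{\omega'}^l m|\le K\mu^{-k}\mu'^{-l}$ for $k,l\le2$. Integration by parts in the kernel gives
$$
\Big|\iint e^{it\omega-it'\omega'}\,\overline{\hat F(\omega')}{}'\,m(\omega,\omega')\hat F(\omega)\,d\omega\, d\omega'\Big|\le \text{const}\cdot K\,F^*(t)F^*(t').
$$

4. A linear image of a polyhedral cone is closed. If $\mathcal P$ is a polyhedral cone of pairs $(\xi,w)$, the least-norm $w$ with $(\xi,w)\in\mathcal P$ is linear in $\xi$ on each of finitely many polyhedral cones that cover its domain.

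5. Let $\Gamma$ be a complex matrix of full column rank, with maximal minors $\det\Gamma_S$. By the Cauchy–Binet formula, $\det(\bar\Gamma'\Gamma)=\sum_S|\det\Gamma_S|^2$. Each entry of $\Gamma\,\mathrm{adj}(\bar\Gamma'\Gamma)\,\bar\Gamma'$ is a sum of terms $\pm\det\Gamma_S\,\overline{\det\Gamma_{S'}}$. The quotient of this matrix by $\det(\bar\Gamma'\Gamma)$ is the orthogonal projection onto the range of $\Gamma$.

## 2 A Penalized Problem and Its Local Form

**Notation and Conventions:**

- $y^+=\max(y,0)$ and $y^-=\max(-y,0)$, componentwise.
- $\partial$ is the time derivative in the sense of distributions. For a real polynomial matrix $P$, we write $P^\sharp(s)=P(-s)'$.
- $3I$ is the interval with the same center as $I$ and three times its length.
- $\lesssim$ hides a constant that may depend on the data and on fixed exponents. It never depends on the penalty parameter $\rho$, the scaling $W$, or the interval $I$ introduced below.

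We add to (1) box constraints on $u$, wide enough to contain $u^*$ and $u^\circ$ with room to spare, and count them among the rows of $y$. This preserves (A1), (A2) and the optimal value.

For $0<\rho\le1$, consider the unconstrained problem

$$
(CLQ_\rho)\qquad \min_{u\in L^2}\ J(u)+\frac\rho2\|u\|_2^2+\frac1{2\rho}\|y^-\|_2^2 .
$$

It is strongly convex and has a unique solution $u_\rho$. Along this solution, put $\lambda=y^-/\rho$ and $v=Lx+Mu$. Then $y^+$ and $\lambda$ are nonnegative and $(y^+)'\lambda=0$. The optimality conditions are

$$
-\dot p=A'p+L'v+c-C'\lambda,\quad p(T)=0,\qquad B'p+M'v+d+\rho u-D'\lambda=0. \tag{2}
$$

**Lemma 2.1** *The solution of $(CLQ_\rho)$ satisfies*

$$
J(u_\rho)-v(CLQ)\lesssim\rho,\qquad \|y^-\|_2\lesssim\rho^{1/2},\qquad \|u_\rho\|_2\lesssim1,
$$

$$
\|u_\rho\|_\infty\lesssim\rho^{-2},\qquad \|y^+\|_\infty+\|\lambda\|_\infty\lesssim\rho^{-3}.
$$

**Proof.** Comparison with $u^*$ gives $J(u_\rho)+\|y^-\|_2^2/(2\rho)\le v(CLQ)+O(\rho)$. The box rows give $\|u_\rho\|_2\lesssim1+\|y^-\|_2$, and $-J(u_\rho)\lesssim1+\|u_\rho\|_2$. The first three bounds follow.

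Hence $|x|\lesssim1$, and (2) gives $|p|\lesssim\rho^{-1/2}$. By the last equation in (2), $u_\rho(t)$ minimizes a $\rho$-strongly convex function whose gradient at the origin is $O(1/\rho)$. This gives the remaining bounds. $\square$

Complementarity is preserved when a slack is multiplied by a positive number and its multiplier is divided by the same number. We need estimates that are uniform under all such changes.

Fix a positive diagonal matrix $W$ and an interval $I$ with $3I\subseteq[0,T]$. Rescale time so that $I=[0,1]$, and set

$$
Y=Wy^+,\qquad \Lambda=W^{-1}\lambda,\qquad f=Y+\Lambda,\qquad z=(Y,\ \rho^{-1/2}y^-,\ \rho^{1/2}u,\ v).
$$

We write $(f,0)$ for $f$ padded with zeros to the length of $z$.

**Lemma 2.2** *There are a nonzero real polynomial $\Delta$ and a real square polynomial matrix $N$, of uniformly bounded degrees, with the following properties.*

(i) *$\Delta(\partial)z=N(\partial)(f,0)$ on $(-1,2)$.*

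(ii) *$\Delta(i\omega)\ge0$ for real $\omega$. Wherever it is positive, $\Pi(\omega):=N(i\omega)/\Delta(i\omega)$ is an orthogonal projection.*

(iii) *There is $\omega_0>0$, depending only on the data, such that for $|\omega|\ge\omega_0$ we have $\Delta(i\omega)>0$ and*

$$
|\Delta^{(l)}(i\omega)|+|N^{(l)}(i\omega)|\lesssim|\omega|^{-l}\Delta(i\omega),\qquad l=0,1,2,\dots
$$

**Proof.** We first work in the original time variable. Let

$$
G_y(s)=C(sI-A)^{-1}B+D,\qquad G_v(s)=L(sI-A)^{-1}B+M,\qquad \pi(s)=s\det(sI-A).
$$

Define the polynomial matrix $P$ and the diagonal matrix $\Omega$ by

$$
P=\pi\begin{pmatrix}G_y&I\\0&I\\I&0\\G_v&0\end{pmatrix},\qquad \Omega=\mathrm{diag}(W,\rho^{-1/2}I,\rho^{1/2}I,I),
$$

and put $\Gamma=\Omega P$. The factor $s$ in $\pi$ annihilates the constant terms. Since $y^+=y+y^-$, eliminating $x$ from the state equation gives

$$
\pi(\partial)z=\Gamma(\partial)(u,y^-).
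$$

Eliminating $p$ from (2) gives $P^\sharp(\partial)(\lambda,-\lambda,-\rho u,-v)=0$. Equivalently, $\Gamma^\sharp(\partial)\sigma=0$, where

$$
\sigma=\Omega^{-1}(\lambda,-\lambda,-\rho u,-v)=(f,0)-z.
$$

Consequently $(\Gamma^\sharp\Gamma)(\partial)(u,y^-)=(\pi\Gamma^\sharp)(\partial)(f,0)$. Applying $\pi^\sharp\Gamma\,\mathrm{adj}(\Gamma^\sharp\Gamma)$ to both sides yields (i), with

$$
\Delta=\pi\pi^\sharp\det(\Gamma^\sharp\Gamma),\qquad N=\pi\pi^\sharp\,\Gamma\,\mathrm{adj}(\Gamma^\sharp\Gamma)\,\Gamma^\sharp .
$$

Put $g_S=\pi\det\Gamma_S$. By point 5 of §1.2, $\Delta=\sum_Sg_Sg_S^\sharp$, each entry of $N$ is a sum of terms $\pm g_Sg_{S'}^\sharp$, and (ii) holds.

Each $g_S$ is a constant multiple of the fixed polynomial $\pi\det P_S$. Thus $\rho$ and $W$ do not move its roots. Rescaling time multiplies the roots by $|I|\le T$. So the roots of every nonzero $g_S$ lie in a fixed disc $|s|\le\omega_0/2$, and

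$$
|g_S^{(l)}(i\omega)|\lesssim|\omega|^{-l}|g_S(i\omega)|\qquad\text{for }|\omega|\ge\omega_0 .
$$

The product rule and the Cauchy–Schwarz inequality give (iii). $\square$

Fix a smooth function $0\le\psi\le1$, compactly supported in $(-1,2)$ and equal to $1$ on $[-3/4,7/4]$. Fix also a smooth even function $0\le\chi\le1$ that vanishes for $|\omega|\le\omega_0$ and equals $1$ for $|\omega|\ge2\omega_0$. Let $F=(\psi f,0)$, and let $Z$ be the result of applying the Fourier multiplier $\chi\Pi$ to $F$. In particular,

$$
\|Z\|_2\le\|f\|_{L^2(-1,2)}. \tag{3}
$$

**Lemma 2.3** *For every component $k$ and every integer $r$,*

$$
\|z_k-Z_k\|_{C^r[-1/2,\,3/2]}\lesssim\|z_k\|_{L^1(-1,2)}+\|f\|_{L^1(-1,2)}.
$$

**Proof.** Multiply row $k$ of Lemma 2.2(i) by $\psi$. Leibniz's formula gives, on the whole line,

$$
\sum_{l\ge0}\frac{(-1)^l}{l!}\Big[\Delta^{(l)}(\partial)(\psi^{(l)}z_k)-N_k^{(l)}(\partial)(\psi^{(l)}f,0)\Big]=0,
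$$

where $N_k$ is row $k$ of $N$. Apply the multiplier $\chi(\omega)/\Delta(i\omega)$.

The term $l=0$ becomes $\psi z_k-Z_k$, up to a convolution of $\psi z_k$ with a fixed Schwartz function. For $l\ge1$, the function $\psi^{(l)}$ is supported at distance at least $1/4$ from $[-1/2,3/2]$. By Lemma 2.2(iii), the multipliers acting on these terms satisfy the hypothesis of point 1 of §1.2 uniformly. The bound follows. $\square$

The next estimate says that a slack and its multiplier rarely carry mass at nearby times. It is what allows complementarity to pass to weak limits. Let $U=(-1/4,5/4)$.

**Proposition 2.4** *For $0<h\le1/8$,*

$$
\iint_{t,t'\in U,\ |t-t'|<h}Y(t)'\Lambda(t')\,dt\,dt'\lesssim h^2\,\|f\|_{L^1(-1,2)}^2. \tag{4}
$$

**Proof.** By homogeneity, assume $\|f\|_1=1$. Let $\tilde Z$ be the result of applying $\chi(I-\Pi)$ to $F$. For $0<s\le1/8$, write $\delta_s g(t)=g(t+s)-g(t)$.

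By the maximal inequality, there are $t_0\in[-1/2,-3/8]$ and $t_1\in[5/4,11/8]$ such that $F^*\lesssim1$ at the four points $t_0$, $t_0+s$, $t_1$, $t_1+s$. We claim that

$$
\Big|\int_{t_0}^{t_1}(\delta_sZ)'(\delta_s\tilde Z)\,dt\Big|\lesssim s. \tag{5}
$$

Split $\chi=\sum_\mu\chi_\mu$ into smooth dyadic pieces, with $|\omega|$ comparable to $\mu$ on the support of $\chi_\mu$. The contribution of a pair $(\mu,\mu')$ to the integral in (5) is a constant times $\Psi(t_1)-\Psi(t_0)$. Here $\Psi(t)$ is the expression in point 3 of §1.2 with $t'=t$ and with symbol

$$
\chi_\mu(\omega)\chi_{\mu'}(\omega')\,(e^{is\omega}-1)(e^{-is\omega'}-1)\,\frac{(I-\Pi(\omega'))\Pi(\omega)}{i(\omega-\omega')} .
$$

The last factor satisfies the derivative bounds of point 3 with $K\lesssim1/\max(\mu,\mu')$. This is immediate from Lemma 2.2(iii) when $|\omega-\omega'|$ is comparable to $\max(\mu,\mu')$. Otherwise $\omega$ and $\omega'$ have the same sign and comparable size. In that case we write the numerator as $(I-\Pi(\omega'))(\Pi(\omega)-\Pi(\omega'))$, and the difference quotient as an average of the derivative of $\Pi$.

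If $s\mu\le1$, the factor $e^{is\omega}-1$ contributes a further factor $s\mu$ to $K$. If $s\mu>1$, we treat its two terms separately, which evaluates $F^*$ at $t+s$ and at $t$. The same applies to $\mu'$. Therefore the left side of (5) is bounded by a constant times

$$
\sum_{\mu,\mu'}\frac{\min(1,s\mu)\min(1,s\mu')}{\max(\mu,\mu')}
\ \lesssim\ \sum_{\mu\le1/s}s^2\mu+\sum_{\mu>1/s}\frac{1+\log(s\mu)}{\mu}\ \lesssim\ s .
$$

Summing the pieces is legitimate because their partial sums converge in $L^2$. This proves (5).

Beyond the first $q$ components we have $\tilde Z=-Z$, so these components contribute a nonpositive amount to the integral in (5). By Lemma 2.3, the first $q$ components of $Z$ and $\tilde Z$ differ from $Y$ and $\Lambda$ by functions bounded in $C^1[-1/2,3/2]$. Since $Y$ and $\Lambda$ have total mass $1$, we obtain

$$
-\int_{t_0}^{t_1}(\delta_sY)'(\delta_s\Lambda)\,dt\lesssim s.
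$$

By complementarity, $-(\delta_sY)'(\delta_s\Lambda)=Y(t)'\Lambda(t+s)+Y(t+s)'\Lambda(t)$. Integrating over $0<s<h$ gives (4). $\square$

## 3 Counting the Switches

### 3.1 Limit Systems

We first study the objects that arise as limits under magnification. In the limit, both slacks and multipliers may be measures.

**Proposition 3.1** *Let $w=(Y,\Lambda)$ consist of $2q$ nonnegative finite measures on $U$, and let $R$ be a real polynomial matrix. Assume that:*

(a) *$R(\partial)w=0$ on $U$;*

(b) *every smooth compactly supported solution $(\tilde Y,\tilde\Lambda)$ of this equation on the line satisfies $\int\tilde Y'\tilde\Lambda\,dt\ge0$;*

(c) *$\sum_j(Y_j\otimes\Lambda_j)\{|t-t'|<h\}=O(h^2)$ as $h\to0$.*

*Let $\Sigma=\bigcup_j(\operatorname{supp}Y_j\cap\operatorname{supp}\Lambda_j)$. Let $\nu$ be a probability measure on $[0,1]$ such that, for some $\gamma>0$, $\nu(I)=O(|I|^\gamma)$ uniformly over intervals $I$. Then $\nu(\Sigma)=0$.*

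**Proof.** Suppose $\nu(\Sigma)>0$. We call $Y_j$ and $\Lambda_j$ *partner* coordinates of $w$. The plan is to find two nearby times in $\Sigma$ at which the solution can be joined to smooth reference solutions. We then combine translates of the piece between them so as to violate (b).

*Step 1: a state.* Write $R(s)=\sum_{k=0}^nR_ks^k$ with $n\ge1$, and put $\xi_k=\sum_{l\ge k}R_l\partial^{\,l-k}w$ for $1\le k\le n$. Then

$$
\partial\xi_1=-R_0w,\qquad \partial\xi_{k+1}=\xi_k-R_kw\quad(1\le k<n),\qquad \xi_n=R_nw .
$$

We abbreviate these relations as

$$
\partial\xi=\mathsf A\xi+\mathsf Bw,\qquad \mathsf C\xi=\mathsf Dw. \tag{6}
$$

Inductively, each $\xi_k$ has locally bounded variation and is continuous away from the atoms of $w$. Conversely, (6) implies $R(\partial)w=0$. Solutions of (6) can be concatenated at any time at which their states are continuous and agree.

*Step 2: reference solutions.* Let

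$$
a_h(t)=\sum_jY_j([t-h,t+h])\,\Lambda_j([t-h,t+h]).
$$

By (c) and Fubini's theorem, $\int a_h\,d\nu=O(h^{2+\gamma})$. Summing over dyadic $h$ shows that $a_h(t)=o(h^2)$ for $\nu$-almost every $t$. Let $E$ be the set of such points in $\Sigma$ that are not atoms of $w$. Since $\nu$ has no atoms, $\nu(E)>0$.

Choose a linear subspace $V$ of least dimension for which $E_V=\{t\in E:\xi(t)\in V\}$ has positive measure. Every proper subspace of $V$ is then visited for a $\nu$-null set of times in $E$.

All but countably many $t\in E_V$ are limits of other points $t'\in E_V$. Let $\bar w$ and $\bar\xi$ be the averages of $w$ and $\xi$ between $t$ and $t'$. By (6),

$$
\mathsf A\bar\xi+\mathsf B\bar w\in V,\qquad \mathsf C\bar\xi=\mathsf D\bar w .
$$

As $t'\to t$, we have $\bar\xi\to\xi(t)$ and $\bar Y_j\bar\Lambda_j\to0$ for each $j$. Along a subsequence there is therefore a set $S$ of coordinates, one from each pair of partners, outside which $\bar w$ tends to zero. Linear images of the orthant are closed. So there is a vector $w^0\ge0$, supported in $S$, with

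$$
\mathsf A\xi(t)+\mathsf Bw^0\in V,\qquad \mathsf C\xi(t)=\mathsf Dw^0. \tag{7}
$$

Fix one $S$ that works for a set of times of positive measure. By point 4 of §1.2, the least-norm choice of $w^0$ is a piecewise linear function of $\xi(t)\in V$. Lower-dimensional pieces, and the boundaries of the other pieces, lie in finitely many proper subspaces of $V$. Hence there are a relatively open set $O\subseteq V$ and a linear map $\Phi$ on $V$ such that:

- $w^0=\Phi\xi$ is nonnegative, is supported in $S$, and satisfies (7) for all $\xi\in O$;
- the set $E'=\{t\in E:\xi(t)\in O\}$ has positive measure.

By linearity, $H=\mathsf A+\mathsf B\Phi$ maps $V$ into $V$. For every $\zeta\in V$, the pair $(e^{tH}\zeta,\ \Phi e^{tH}\zeta)$ solves (6).

Let $S^+$ be the set of coordinates of $\Phi$ that are not identically zero. These coordinates are strictly positive on $O$, and no two of them are partners.

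*Step 3: an excursion.* Choose $t_*\in E'$ that is a limit of $E'$ from both sides. Take $t_1<t_*<t_2$ in $E'$, close to $t_*$, and put

$$
w^0(t)=\Phi e^{(t-t_1)H}\xi(t_1),\qquad \zeta=\xi(t_2)-e^{(t_2-t_1)H}\xi(t_1)\in V .
$$

As $t_1,t_2\to t_*$, we have $\zeta\to0$. The $S^+$ coordinates of $w^0$ stay above a fixed $c_0>0$ on $[t_1,t_2]$. Define

$$
X=\begin{cases}0,&t<t_1,\\ w-w^0,&t_1\le t\le t_2,\\ \Phi e^{(t-t_2)H}\zeta,&t>t_2.\end{cases}
$$

The states match at $t_1$ and at $t_2$, so $R(\partial)X=0$ on the line.

We shall apply (b) to compactly supported combinations of translates of $X$. We convolve each combination with a mollifier of width $h$ and let $h\to0$. By (c), the pairing of the mollified restriction of $w$ to $[t_1,t_2]$ with itself is $O(h)$, so it disappears in the limit.

*Step 4: the partners of $S^+$ vanish.* Let $m$ be the total mass on $[t_1,t_2]$ of the coordinates of $w$ whose partners lie in $S^+$. Put $\tau_i=2i(t_2-t_1)$ for $0\le i\le\dim V$. There is a unit vector $(\theta_i)$ with

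$$
\sum_i\theta_ie^{-\tau_iH}\zeta=0 .
$$

The solution $\sum_i\theta_iX(\cdot-\tau_i)$ then has compact support. It is the sum of two parts:

- the translates of the measure $\theta_iw|_{[t_1,t_2]}$, which have disjoint supports;
- a bounded function supported in the coordinates $S^+$, which equals $-\theta_iw^0(\cdot-\tau_i)+O(|\zeta|)$ on $[t_1,t_2]+\tau_i$ and is continuous inside that interval.

The first part has zero pairing with itself in the limit. The second has zero pairing with itself because $S^+$ contains no two partners. Only the cross terms remain. As $t_1$ and $t_2$ are not atoms, (b) gives

$$
0\le\Big(-c_0\sum_i\theta_i^2+O(|\zeta|)\Big)m .
$$

The implied constant stays bounded as $t_1,t_2\to t_*$. Hence $m=0$ once $t_1$ and $t_2$ are close enough to $t_*$. Fix such a choice.

*Step 5: the remaining pairs.* For a pair of partners meeting $S^+$, one of the two coordinates of $X$ now vanishes identically. Such pairs contribute nothing to (b). Let $Q$ index the other pairs. In their coordinates, $X=w|_{[t_1,t_2]}$.

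Take a smooth, even, compactly supported function $\varphi\ge0$ that is positive on $[t_1-t_2,\,t_2-t_1]$. For $\theta>0$, the solution $X-\theta X*\varphi$ equals $\Phi e^{(t-t_2)H}\zeta'$ for large $t$. Here $\zeta'$ lies in the span of $\{e^{-\tau H}\zeta:\tau\in\Re\}$.

By analyticity, the same span is obtained when $\tau$ ranges over any half-line. We can therefore cancel this tail by adding multiples of finitely many translates $X(\cdot-\tau)$, with shifts as large and as widely separated as we wish. In the coordinates of $Q$, these translates overlap neither one another nor $X-\theta X*\varphi$. They contribute nothing in the limit, and (b) gives

$$
0\le-2\theta\sum_{j\in Q}\iint_{[t_1,t_2]^2}\varphi(t-t')\,dY_j(t)\,d\Lambda_j(t')+O(\theta^2).
$$

Letting $\theta\to0$ shows that $Y_j([t_1,t_2])\,\Lambda_j([t_1,t_2])=0$ for $j\in Q$. By Step 4 the same holds for all other $j$. This contradicts $t_*\in\Sigma$. $\square$

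### 3.2 The Counting Theorem

We return to the solution of $(CLQ_\rho)$. For $3I\subseteq[0,T]$, define the *amplitude* of $I$ by

$$
\mathcal A(I)=\sum_{j=1}^q\Big(\int_{3I}y_j^+\,dt\Big)\Big(\int_{3I}\lambda_j\,dt\Big).
$$

It is unchanged by the scaling $W$, and it is monotone under inclusion. By a subinterval of $I_0$ of *depth* $k$ we mean one of the $2^k$ intervals obtained by $k$ successive bisections.

**Theorem 3.2** *For all $\beta>0$ and $\kappa\ge1$ there is a constant $K$ with the following property. For every $\rho\in(0,1]$, every $I_0$ with $3I_0\subseteq[0,T]$ and $\mathcal A(I_0)>0$, and every $k$, at most $K2^{\beta k}$ subintervals $I$ of depth $k$ satisfy*

$$
\mathcal A(I)\ge2^{-\kappa k}\mathcal A(I_0). \tag{8}
$$

**Proof.** Suppose not. Then there is a sequence of instances $(\rho,I_0,k)$, with $k\to\infty$, each having at least $2^{\beta k}$ intervals that satisfy (8). In each instance, let $\mu$ be the uniform probability measure on the union of these intervals.

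*Choosing where to magnify.* Put $\theta=\beta/(4\kappa)$. For a subinterval $I$ of depth $l\le k$ with $\mu(I)>0$, define

$$
\phi(I)=\mu(I)\,2^{\beta l/2}\,\big(\mathcal A(I)/\mathcal A(I_0)\big)^{-\theta}.
$$

Such an $I$ contains an interval satisfying (8), so it satisfies (8) itself. Also $\mu(I)\le2^{k-l}2^{-\beta k}$. Hence

$$
\phi(I)\le2^{\,k-l-\beta k/4}.
$$

Since $\phi(I_0)=1$, an interval $I_*$ that maximizes $\phi$ has depth at most $k-\beta k/4$. By maximality, every subinterval $I$ of $I_*$ of relative depth $l\le\beta k/4$ satisfies

$$
\frac{\mu(I)}{\mu(I_*)}\le2^{-\beta l/2}\Big(\frac{\mathcal A(I)}{\mathcal A(I_*)}\Big)^{\theta}. \tag{9}
$$

*Passing to the limit.* Rescale time so that $I_*=[0,1]$. Choose $W$ so that $Y_j$ and $\Lambda_j$ have equal mass on $(-1,2)$ whenever both masses are positive. Multiply $Y$ and $\Lambda$ by a common constant to make the amplitude of $[0,1]$ equal to $1$. If one mass in a pair is zero, choose $W_j$ so that the other is at most $1$. All masses are now at most $1$.

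The first $q$ rows of Lemma 2.2(i) read

$$
\Delta(\partial)Y=N_0(\partial)(Y+\Lambda), \tag{10}
$$

where $N_0$ is the leading $q\times q$ block of $N$. By Lemma 2.2(ii),

$$
0\preceq N_0(i\omega)\preceq\Delta(i\omega)I. \tag{11}
$$

Normalize the coefficient vector of $\Delta$ to have norm $1$. By (11) and the bound on the degrees, the coefficients of $N_0$ are then bounded.

Pass to a subsequence along which the following hold: $\Delta$ and $N_0$ converge; $Y$ and $\Lambda$ converge vaguely as measures on $(-1,2)$; and $\mu|_{I_*}/\mu(I_*)$ converges weakly to a probability measure $\nu$ on $[0,1]$. The limits satisfy (10) and (11), with $\Delta\ne0$.

We verify the hypotheses of Proposition 3.1, taking (10) as the equation in (a). For a smooth compactly supported solution, let $\hat f$ be the Fourier transform of $\tilde Y+\tilde\Lambda$ and let $\Pi_0=N_0(i\omega)/\Delta(i\omega)$. Plancherel's theorem gives

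$$
\int\tilde Y'\tilde\Lambda\,dt=\frac1{2\pi}\int\bar{\hat f}{}'\,\Pi_0(I-\Pi_0)\hat f\,d\omega\ge0,
$$

which is (b). Condition (c) follows from Proposition 2.4, because the set of integration in (4) is open. Finally, the amplitude ratio in (9) is at most $1$, so $\nu(I)=O(|I|^{\beta/2})$. Proposition 3.1 now gives $\nu(\Sigma)=0$.

*The contradiction.* Let $t\in\operatorname{supp}\nu$. For each fixed depth, some subinterval $I$ of that depth has $t$ in its closure and has normalized $\mu$-mass bounded away from zero along a further subsequence. By (9), its normalized amplitude is bounded away from zero as well. In the limit,

$$
\sum_jY_j(\overline{3I})\,\Lambda_j(\overline{3I})>0 .
$$

The depth is arbitrary and there are finitely many $j$, so $t\in\Sigma$. Thus $\nu(\Sigma)=1$, a contradiction. $\square$

## 4 Approximation

Theorem 3.2 tells us where to place the knots. We first approximate the penalized solution and then restore feasibility.

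**Lemma 4.1** *Fix $0<\beta\le1/8$ and an integer $r\ge1$. For all small $\rho$, there is a piecewise polynomial $\tilde u$ of degree less than $r$ with $\|\tilde u-u_\rho\|_2\lesssim\rho$. Its number of pieces is*

$$
O\big(\rho^{-7\beta-10/r}\log^2(1/\rho)\big).
$$

**Proof.** Consider the maximal dyadic subintervals $I_0$ of $[0,T]$ with $3I_0\subseteq[0,T]$, and keep those of length at least $\rho^6$. There are $O(\log(1/\rho))$ of them, and they cover $[0,T]$ except for length $O(\rho^6)$.

Let $k_0=\lceil7\log_2(1/\rho)\rceil$. Starting from each $I_0$, bisect an interval whenever its amplitude exceeds $\rho^{40}$ and its depth is less than $k_0$.

We count the intervals of depth $k\le k_0$ with amplitude above $\rho^{40}$. If $k\le\beta k_0$, there are at most $2^{\beta k_0}$ of them. If $k>\beta k_0$, they satisfy (8) with $\kappa=7/\beta$, because $\mathcal A(I_0)\lesssim\rho^{-6}$ by Lemma 2.1 and $2^{-\kappa k}\le\rho^{49}$. Theorem 3.2 then bounds their number by $O(2^{\beta k_0})$. In total, the construction produces

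$$
O\big(\rho^{-7\beta}\log^2(1/\rho)\big)=O(1/\rho)
$$

final intervals.

The final intervals with amplitude above $\rho^{40}$ have depth $k_0$, and their total length is $O(2^{-(1-\beta)k_0})=O(\rho^6)$. On these, and on the uncovered ends of $[0,T]$, set $\tilde u=0$. Since $|u_\rho|\lesssim\rho^{-2}$, the resulting $L^2$ error is $O(\rho)$.

On any other final interval $I$, for each $j$, either $\int_{3I}\lambda_j\le\rho^{20}$ or $\int_{3I}y_j^+\le\rho^{20}$. Put $W_j=\rho^5$ in the first case and $W_j=\rho^{-5}$ otherwise. Lemma 2.1 and the inequality $\|g\|_2^2\le\|g\|_1\|g\|_\infty$ give

$$
\|f\|_{L^2(3I)}\lesssim\rho^2,\qquad \|f\|_\infty\lesssim\rho^{-8}.
$$

Apply Lemma 2.3 and (3) to the components $\rho^{1/2}u$ of $z$. On $I$, the control $u_\rho$ is the sum of two terms:

- one with $L^2(I)$ norm $O(\rho^{3/2})$, in the original time variable;
- one with $C^r$ norm $O(\rho^{-9})$, in the rescaled time variable.

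Divide $I$ into $\lceil\rho^{-10/r}\rceil$ equal parts. On each part, let $\tilde u$ be a Taylor polynomial of degree $r-1$ of the second term. The error in that term is uniformly $O(\rho)$. The first terms, taken over all $O(1/\rho)$ intervals, also have total $L^2$ norm $O(\rho)$. $\square$

**Lemma 4.2** *Let $\rho$ be small. Let $\tilde u$ have $m$ polynomial pieces of degree less than $r$, with $\|\tilde u-u_\rho\|_2\lesssim\rho$. Then $(CLQ)$ has a feasible control $u$ with $O(m)$ polynomial pieces of degree at most $r$ and*

$$
J(u)-v(CLQ)\lesssim\rho^{1/4}.
$$

**Proof.** First replace $u^\circ$ by its averages over the cells of a fine, fixed partition. The state is Lipschitz and changes by an amount proportional to the mesh size. Hence the averaged control is still strongly feasible, and we may assume that $u^\circ$ is piecewise constant.

Let $\tilde x,\tilde y,\tilde v$ correspond to $\tilde u$. By Lemma 2.1,

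$$
\|\tilde u\|_2\lesssim1,\qquad J(\tilde u)-v(CLQ)\lesssim\rho,\qquad \|\tilde y^-\|_2\lesssim\rho^{1/2}.
$$

Put $h=\rho^{1/2}$ and $a=1-h/T$. Define the moving average

$$
(\mathcal Mg)(t)=\frac1h\int_{at}^{at+h}g(s)\,ds .
$$

The averaging window contains $t$ and lies in $[0,T]$. The control $\bar u=\mathcal M\tilde u$ has at most $2m$ polynomial pieces of degree at most $r$.

Both $\tilde x$ and the primitive of $\tilde u$ are Hölder continuous with exponent $1/2$ and bounded constant. It follows that $\int_0^t(\bar u-\tilde u)\,ds=O(h^{1/2})$. By Gronwall's inequality, the state of $\bar u$ is within $O(h^{1/2})$ of $\tilde x$. Therefore, uniformly in $t$,

$$
\bar y=\mathcal M\tilde y+O(h^{1/2}),\qquad \bar v=\mathcal M\tilde v+O(h^{1/2}).
$$

By Cauchy–Schwarz, $\mathcal M\tilde y^-\le h^{-1/2}\|\tilde y^-\|_2=O(h^{1/2})$, so $\|\bar y^-\|_\infty\lesssim h^{1/2}$. By Jensen's inequality, $\|\mathcal M\tilde v\|_2^2\le a^{-1}\|\tilde v\|_2^2$, so $J(\bar u)\le v(CLQ)+O(h^{1/2})$.

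Take $u=(1-\theta)\bar u+\theta u^\circ$, with $\theta$ a sufficiently large fixed multiple of $h^{1/2}$. This control is feasible, and convexity of $J$ gives the stated bound. $\square$

**Theorem 4.3** *Suppose $(CLQ)$ is strongly feasible and has an optimal control, as in* (A1) *and* (A2). *For every $\epsilon>0$ there are $r$ and $K$ with the following property. For every $\delta\in(0,1]$ there is a feasible control $u$, polynomial of degree at most $r$ on each segment of a partition of $[0,T]$ into at most $K\delta^{-\epsilon}$ segments, such that*

$$
J(u)\le v(CLQ)+\delta .
$$

**Proof.** Choose $\beta\le1/8$ and $r$ with $4(7\beta+10/r)<\epsilon$. Apply Lemmas 4.1 and 4.2, with $\rho$ a sufficiently small fixed multiple of $\delta^4$. $\square$

**Remark 4.4** The exponent $\epsilon$ can be taken arbitrarily small whatever the dimensions of the problem and the orders of its constraints. The degree $r$ depends only on $\epsilon$. The constant $K$ depends on $\epsilon$ and on the data. Since Theorem 3.2 is proved by compactness, we have no explicit bound on $K$.

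## 5 Applications

### 5.1 Sign-Constrained Linear-Quadratic Control

Consider the model of [20, §5.2] with a drift term added:

$$
\begin{array}{ll}
\min&\displaystyle\int_0^T[x'Qx+c'x+u'Ru+d'u]\,dt\\[2mm]
\text{s.t.}&\dot x=Ax+Bu+b,\quad x(0)=\alpha,\\
&Hu\le a,\quad u\ge0,\quad x\ge0,
\end{array}
$$

where $Q$ and $R$ are positive semidefinite. This is an instance of (1). Theorem 4.3 applies whenever (A1) and (A2) hold; note that (A1) requires $\alpha>0$.

The approximation extends from the value to the solution, in every direction in which the cost is strictly convex.

**Corollary 5.1** *Assume* (A1) *and* (A2). *The controls of Theorem 4.3 satisfy*

$$
\|L(x-x^*)+M(u-u^*)\|_2^2\le2\delta .
$$

*If $M$ has full column rank, then for every $k$ there is a degree $r$ such that feasible controls with at most $m$ polynomial pieces of degree at most $r$ achieve $\|u-u^*\|_2=O(m^{-k})$.*

**Proof.** The objective is quadratic, and its derivative at $u^*$ in any feasible direction is nonnegative. Hence

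$$
J(u)-J(u^*)\ge\tfrac12\|L(x-x^*)+M(u-u^*)\|_2^2 .
$$

If $M$ has full column rank, solve for $u-u^*$ in terms of this residual and $x-x^*$. Gronwall's inequality then gives $\|u-u^*\|_2\lesssim\delta^{1/2}$. Take $\epsilon=1/(2k)$. $\square$

In the model above, the second conclusion holds when $R$ is positive definite. When $Q$ is positive definite, the states converge in $L^2$ at the same rates.

### 5.2 Continuous Linear Programming

Taking $L=0$ and $M=0$ covers the non-separated continuous linear program

$$
\begin{array}{ll}
\max&\displaystyle\int_0^T(\gamma+(T-t)c)'u(t)\,dt\\[2mm]
\text{s.t.}&Hu(t)+\displaystyle\int_0^tGu(s)\,ds\le\alpha+ta,\qquad u(t)\ge0 .
\end{array}
$$

To put it in the form (1), use $t$ and $\int_0^tu\,ds$ as states and integrate the term $(T-t)c'u$ by parts. Kernels $G(t-s)$ that are exponential polynomials are handled by adding further states.

Under (A1) and (A2), every such program has $\delta$-optimal feasible solutions with $O(\delta^{-\epsilon})$ polynomial pieces. Its optimal solution need not be unique, and no nondegeneracy is required.

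### 5.3 Second-Order Cone Constraints

The closedness of polyhedral cones enters Proposition 3.1 in an essential way. The next example shows that Theorem 4.3 does not extend to the conic setting.

**Proposition 5.2** *There is a problem of the form* (1), *with $\Re^q_+$ replaced by a product of an orthant and second-order cones, that is strongly feasible and has a bounded optimal control, and for which the following holds. For small $\delta$, every $\delta$-optimal feasible control with $m$ polynomial pieces of degree at most $r$ has $m(r+1)\ge c_1\delta^{-1/9}$, where $c_1>0$ is a constant.*

**Proof.** Let $T=1$, let $\tau=1-t$ be a state, and let $\mathsf J$ be the rotation of the plane by a right angle. Take a state $x\in\Re^2$ with $\dot x=u$ and $x(0)=(1,0)'$, and further controls $g,h,k\in\Re^2$. Restrict all components of $x,u,g,h,k$ to $[-4,4]$.

For each of the six pairs $(\beta,\gamma)=(u_i,g_i),\ (g_i,h_i),\ (x_i,k_i)$, $i=1,2$, introduce a scalar control $\sigma\le100$ and the rotated second-order cone constraint

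$$
\sigma(\beta+5)\ge(\gamma+5\tau)^2,\qquad \sigma\ge0,\qquad \beta+5\ge0 .
$$

Assign to the pair the running cost

$$
\sigma-2\tau(\gamma+5\tau)+\tau^2(\beta+5)\ \ge\ \frac{(\gamma-\tau\beta)^2}{\beta+5}.
$$

The weights $\tau$ and $\tau^2$ in the cost can be removed by adding single and double integrators as states, so all coefficients can be made constant. Finally, add the running cost $\frac12|h+2k-\mathsf Jx|^2$.

The choice $u=g=h=k=0$, with every $\sigma=50$, is strongly feasible. The cost is nonnegative. It vanishes for

$$
x=\tau^2e^{\phi\mathsf J}(1,0)',\qquad \phi=1/\tau-1,\qquad g=\tau u,\qquad h=\tau g,\qquad k=\tau x,
$$

with each $\sigma$ at its lower bound. Here $|u|\le\sqrt5$, so this is a bounded optimal control.

For a $\delta$-optimal control, the residual $\varrho=\tau^2\dot x+2\tau x-\mathsf Jx$ has $L^2$ norm $O(\delta^{1/2})$. Moreover,

$$
\frac{d}{dt}\big(\tau^{-2}e^{-\phi\mathsf J}x\big)=\tau^{-4}e^{-\phi\mathsf J}\varrho .
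$$

For $\tau\ge\delta^{1/9}$, it follows that $x_1=\tau^2(\cos\phi+O(\delta^{1/18}))$. Hence $x_1$, and therefore $u_1$, changes sign at least a constant times $\delta^{-1/9}$ times. A function with $m$ polynomial pieces of degree at most $r$ changes sign at most $m(r+1)$ times. $\square$

## 6 Concluding Remarks

For strongly feasible, solvable linear-quadratic problems with constant coefficients and polyhedral constraints, we have shown that chattering imposes no finite limit on the order of approximation by free-knot splines. Second-order cone constraints can impose such a limit.

Three questions are left open.

First, the knots in Lemma 4.1 are read off from the penalized solution. We have not shown that they can be found in time $O(\delta^{-\epsilon})$. Theorem 4.3 bounds the size of a near-optimal control, not the cost of computing one.

Second, in the classical chattering examples the arcs shrink geometrically. This suggests that a number of coefficients polylogarithmic in $1/\delta$ always suffices. Proving it would require a quantitative replacement for the compactness argument of §3.2.

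Third, we do not settle the question raised in [20] of whether the optimal controls of the evenly discretized SCCP converge. Corollary 5.1 concerns adapted partitions and polyhedral constraints only.
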